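# Divergence and Step-size-independent Lower Bounds for the Symmetric Approximated Gauss-Newton Method in Overparameterized Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximated Gauss-Newton (AGN) method of Jia, Feng, Meng and Sun uses two independent $n\times d$ factors even when the rank-$r$ target is positive semidefinite. Its symmetric version, with one factor, is scaled gradient descent without damping. We show that, in the worst case, better step sizes cannot replace the second factor, however small the restricted isometry constant $\delta$ is.

For square factors we give an explicit problem on which every constant step in $(0,1)$ diverges from almost every start. On the same problem, if $n\gtrsim r/\delta^2$ and the start is Gaussian, then with high probability the best of all rank-preserving step sequences needs $\Theta(\log^2(1/\varepsilon))$ iterations to reach error $\varepsilon$. None converges linearly, whereas two-factor AGN converges Q-linearly.

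Two further examples treat thin factors and small Gaussian starts, again with high probability. For $3r\le d\le cn$, all step sequences in a fixed compact subinterval of $(0,1)$ diverge. For any $d\ge r+2$, exact line search can stall away from every critical point.

## 1 Introduction

Symmetric matrix sensing seeks a positive semidefinite (PSD) matrix $M\in\mathbb R^{n\times n}$ of rank $r\ge1$ from $b=\mathcal A(M)$ by solving

$$\min_{U\in\mathbb R^{n\times d}}\ \psi(U):=\tfrac12\|\mathcal A(UU^\top)-b\|_2^2. \tag{1}$$

We consider the overparameterized case $d>r$. Write $X_t=U_tU_t^\top$ and $\mathcal H=\mathcal A^*\mathcal A$. The symmetric AGN iteration of [1, Section 3.2, Setting 1] is

$$U_{t+1}=U_t-\eta_tE_tU_t(U_t^\top U_t)^{-1},\qquad E_t=\mathcal H(X_t-M). \tag{2}$$

**(a) Progress on convergent variants.** Under the restricted isometry property (RIP), scaled gradient descent converges linearly from a spectral start when $d=r$ [2]. For $d>r$ there are two established remedies. One adds a damping term to $U_t^\top U_t$ [3, 4]. The other replaces $UU^\top$ by $UV^\top$ and updates the factors alternately [1, 5].

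**(b) Progress on the unmodified iteration.** Erratic behavior of (2) is reported in [3, Figure 1] and [1, Figure 3]. Both papers explain why the usual descent estimate breaks down near a singular factor. This does not show that the iteration fails, and it leaves open a simpler remedy: choosing $\eta_t$ well. Footnote 5 of [1] suggests that a line search would restore descent at some cost in speed.

**Our contributions.** We show that the Q-linear guarantee stated in [1] cannot be extended to (2) by any step-size rule that preserves the rank of the factor. The lower bound holds even for a rule that knows $M$, plans ahead, and takes negative or loss-increasing steps. On our example its dependence on the accuracy is sharp. We also prove that two standard choices, constant steps and exact line search, can fail to converge to $M$ at all from random starts.

Table 1: Behavior under small RIP constants. The last four rows concern the operators of Section 3.

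| Method | width | init. | step sizes | outcome |
|---|---|---|---|---|
| ScaledGD [2] | $d=r$ | spectral | constant | $O(\log(1/\varepsilon))$ |
| PrecGD, damped [3] | $d\ge r$ | spectral | constant | $O(\log(1/\varepsilon))$ |
| (2), Theorem 1 | $d=n$ | almost every | constant in $(0,1)$ | diverges |
| (2), Theorem 1 | $d=n\gtrsim r/\delta^2$ | Gaussian | best rank-preserving | $\Theta(\log^2(1/\varepsilon))$ |
| (2), Theorem 2 | $3r\le d\le cn$ | small Gaussian | any in $[\theta,1-\theta]$ | diverges |
| (2), Theorem 3 | $r+2\le d\le n$ | small Gaussian | exact line search | stalls |

Section 2 reviews related work and Section 3 defines the examples. Section 4 identifies an angle that no step can increase. Section 5 states the theorems with a proof sketch, and Section 6 concludes. The appendix contains the proofs.

## 2 Related work

### 2.1 Overparameterization and symmetry

Xiong, Ding and Du [6] separate the two parameterizations for plain gradient descent. They prove an $\Omega(1/T^2)$ lower bound with one factor and a linear rate with two imbalanced factors. That slowdown comes from the vanishing of the surplus columns, which the preconditioner in (2) is designed to compensate. Our obstruction is produced by the preconditioner itself.

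### 2.2 Preconditioned/Scaled gradient descent

The closest work is that of Zhang, Fattahi and Zhang [3]. Their smoothness bound for the undamped method grows without limit as $\sigma_d(U)^2$ becomes small relative to the error. They also point out that landing on a rank-deficient non-solution would be fatal. Sample-optimal guarantees for scaled gradient descent at the exact rank appear in [7]. For fully observed matrices, [8] studies an undamped overparameterized variant from a Nyström start. We know of no earlier proof that (2) diverges from random starts under small RIP constants, and of no lower bound for (2) covering all step sizes.

### 2.3 Failure of line search methods

Newton and Gauss-Newton line searches can fail near singular Jacobians, as shown by Powell [9], Byrd, Marazzi and Nocedal [10], and Mascarenhas [11]. Related failures at a rank boundary are known for projected gradient descent [12] and semidefinite affine scaling [13]. Theorem 3 belongs to this family. Its new feature is that the failure occurs for (1), with an almost isometric operator and a typical random start.

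## 3 Proposed examples

We call $\mathcal A$ a *$\delta$-isometry* if $\mathcal H$ preserves symmetric matrices and $\|\mathcal H-\mathrm{Id}\|\le\delta$ on $(\mathbb R^{n\times n},\|\cdot\|_F)$. Such an operator has RIP constant at most $\delta$ at every rank, and $\nabla\psi(U_t)=2E_tU_t$. The operator *with weights* $h_{ij}$ is $\mathcal A(Z)=(\sqrt{h_{ij}}Z_{ij})_{i,j}$.

A step sequence is *admissible* if every $U_t$ has rank $d$. This excludes at most $d$ real values of $\eta_t$ at each iteration. A *Gaussian start of scale $\alpha$* has independent $\mathcal N(0,\alpha^2)$ entries.

### 3.1 Three sensing operators

**Example A (one weighted row and column).** Let $0<\delta<1/2$. Let $M$ be any PSD matrix of rank $r\le n-2$ with $Me_1=0$. Take weights $h_{11}=1-2\delta$, $h_{1j}=h_{j1}=1-\delta$ for $j>1$, and $1$ elsewhere. This is a $2\delta$-isometry, with

$$\mathcal H(Z)=Z-\delta(e_1e_1^\top Z+Ze_1e_1^\top).$$

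**Example B (two weighted blocks).** Let $M$ equal $\begin{bmatrix}I_r&I_r\\ I_r&I_r\end{bmatrix}$ on its leading $2r\times2r$ block and zero elsewhere. Take weight $1+\delta$ on the first diagonal $r\times r$ block, $1-\delta$ on the second, and $1$ elsewhere. This is a $\delta$-isometry, and $M$ has condition number one.

**Example C (a rank-two perturbation).** Let $n\ge d\ge r+2$. Normalize the target so that $\|M\|_F=1$ and its range is $\mathrm{span}(e_1,\dots,e_r)$. For small $a,g,\nu>0$ put

$$\Pi=\sum_{i=r+1}^{d-1}e_ie_i^\top,\qquad F=e_{d-1}e_d^\top+e_de_{d-1}^\top+g\Big(e_de_d^\top+2\sum_{i>d}e_ie_i^\top\Big),$$

$$\mathcal A(Z)=Z+a\langle\Pi,Z\rangle(F-M)+\nu Z_{dd}M. \tag{3}$$

The $n^2$ entries of (3) are the measurements.

### 3.2 Comparison with the asymmetric parameterization

Example A is easy for two-factor AGN when $d=n$. If $U$ and $V$ are invertible, each half-step replaces $Z=UV^\top$ by $Z-\eta\mathcal H(Z-M)$. For $\eta\in(0,1)$ this affine map is bijective, so Gaussian factors almost surely stay invertible. Each half-step multiplies the $(i,j)$ error by $1-\eta h_{ij}$. The loss therefore converges Q-linearly, with factor at most $(1-(1-2\delta)\eta)^4$ per iteration.

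## 4 Angle analysis

Consider Example A with $d=n$. Fix $\beta\perp e_1$ with $M\beta=0$, and set

$$u_t=U_t^\top e_1,\qquad w_t=U_t^\top\beta .$$

Assume $\langle u_0,w_0\rangle\ne0$. Let $s_t$ be the tangent of the acute angle between the lines through $u_t$ and $w_t$. It is positive whenever $U_t$ is invertible. Since $M_{11}=0$,

$$\|X_t-M\|_F\ge (X_t)_{11}=\|u_t\|^2. \tag{4}$$

A subscript $+$ denotes the next iterate.

**Lemma 1 (Monotone angle).** *Let $U$ be invertible, $\langle u,w\rangle\neq0$ and $\eta\in\mathbb R$. Put $y=1-(1-\delta)\eta$, $z=\delta\eta$ and $k=z^2(1+s^{-2})$. Then $\langle u_+,w_+\rangle\ne0$, and for some $\varphi\ge0$,*

$$\rho:=\frac{\|u_+\|^2}{\|u\|^2}=(y+z)^2+\frac{z^2}{s^2}+\varphi,\qquad s^2-s_+^2\ge s^2\,\frac{4y^2k+\varphi^2}{(y^2+k+\varphi)^2}. \tag{5}$$

Thus no step size can increase $s$. We will see that a step that shortens $u$ lowers $s^2$ by at least $\delta^2\eta^2$, while lowering $\log\|u\|^2$ by at most $3\eta$. The total decrease of $s^2$ cannot exceed $s_0^2$, which gives the next bound.

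**Lemma 2 (Limited progress).** *Suppose that $s_0\le\delta/2$, or that all $\eta_t\le1/2$. Then every admissible sequence satisfies*

$$\|X_T-M\|_F\ge\|u_0\|^2\exp\big(-3s_0\sqrt T/\delta\big)\qquad\text{for all }T.$$

Example B needs a version for subspaces. For a matrix $W$ with $2r$ independent rows, let $\mathrm{gap}(W)=\|P_1-P_2\|$. Here $P_1$ and $P_2$ project onto the spans of the first and last $r$ rows. Put $\Theta=\mathrm{diag}(I_r,-I_r)$, and let $K(R)$ be the symmetric part of $R^{-1}\Theta R$.

**Lemma 3 (Subspace angles).** *Let $R\in\mathbb R^{2r\times2r}$ be invertible and $K=K(R)$. Then $\sigma_{\min}(K)=1/\mathrm{gap}(R)$. If $\eta\delta\sigma_{\min}(K)>|1-\eta|$ and $S=(1-\eta)I-\eta\delta K$, then*

$$K(RS)^2=I+q(K)^2(K^2-I),\qquad q(\mu)=\frac{\eta^2\delta^2\mu^2+(1-\eta)^2}{\eta^2\delta^2\mu^2-(1-\eta)^2}. \tag{6}$$

The first assertion follows from a known formula for the inverse of a difference of projections [14]. We include its short proof.

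## 5 Global lower bounds

### 5.1 Assumptions and main results

**Theorem 1 (Square factors).** *Consider Example A with $d=n$.*

*(i) Fix $\eta_t\equiv\eta\in(0,1)$. For almost every $U_0$ the sequence is admissible, and there is $c>0$ such that $\|X_t-M\|_F\ge(X_0)_{11}\,c^t\,t!$ for all $t$.*

*(ii) Let $x>0$ and $n\ge64(r+x)/\delta^2$, and take a Gaussian start of any scale. With probability at least $1-2e^{-x}$, all admissible real step sequences satisfy*

$$\|X_T-M\|_F\ge(X_0)_{11}\exp\Big(-12\sqrt{\frac{(r+x)T}{\delta^2n}}\Big)\qquad\text{for all }T. \tag{7}$$

*(iii) For every invertible $U_0$ there are $c_1,c_2,C>0$, depending on $U_0$, $M$ and $\delta$, with the following property. For each $T\ge1$, taking $T$ steps of size $c_1/\sqrt T$ is admissible and gives $\|X_T-M\|_F\le Ce^{-c_2\sqrt T}$.*

By (7), reaching error $\varepsilon (X_0)_{11}$ with $\varepsilon<1$ takes at least

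$$\frac{\delta^2n}{144(r+x)}\log^2(1/\varepsilon)$$

iterations. Even R-linear convergence is impossible. By (iii), the exponent $2$ cannot be raised on this example.

**Remark 1.** If $d<n$ and the range of $U_0$ contains $e_1$ and the range of $M$, then (2) stays in that subspace and reduces to the square case. So for every $n\ge d\ge r+2$ there are starts arbitrarily near a solution from which no admissible sequence converges linearly. The next two theorems treat random starts with thin factors.

**Theorem 2 (Divergence with thin factors).** *For $\theta\in(0,1/2]$ and $p\in(0,1)$ there is $c=c(\theta,p)>0$ with the following property. In Example B let $0<\delta\le c$ and $3r\le d\le cn$. Take a Gaussian start of scale $\alpha\le c\delta^2\sqrt d/n$. With probability at least $1-p$, every sequence with $\eta_t\in[\theta,1-\theta]$ is admissible and satisfies*

$$\|X_t-M\|_F\ge4^t\qquad\text{for all }t\ge1.$$

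**Theorem 3 (Failure of line search).** *Let $n\ge d\ge r+2$, let $M$ be any PSD matrix of rank $r$, and let $\delta,p\in(0,1)$. There are a $\delta$-isometry and $\alpha_0>0$ such that, for a Gaussian start of any scale $\alpha\le\alpha_0$, the following holds with probability at least $1-p$.*

*Suppose that $\eta_0$ is chosen by exact line search and that no later step increases $\psi$. Then the sequence is admissible, $X_t$ converges, and*

$$\inf_{t\ge1}\psi(U_t)\ge(1-p)\psi(U_1)>0,\qquad\inf_{t\ge1}\|\nabla\psi(U_t)\|_F>0.$$

Exact line search here means global minimization over $\mathbb R$ or over $[0,\infty)$. The theorem applies in particular when it is used at every iteration.

### 5.2 Proof sketch

For Theorem 1(ii), one row of a square Gaussian matrix makes an angle of order $\sqrt{r/n}$ with the span of $n-r-1$ others, so Lemma 2 applies. For (i), a constant step makes $s_t^{-2}$ grow at least linearly. By (5) the growth factor of $\|u_t\|^2$ then does the same.

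Theorems 2 and 3 each use a region that the first step enters and later steps cannot leave. In Example B, write $U=\begin{bmatrix}W\\ J\end{bmatrix}$, where $W$ has $2r$ rows, and put $\Gamma=J^\top J$.

**Lemma 4 (Expanding region).** *Let $\delta<1$, and choose $\xi\in(0,1/12)$ with $(1-12\xi)^2(1+\theta^4/50)\ge1$. Suppose that*

$$0\prec\Gamma\preceq I,\quad\mathrm{cond}(\Gamma)\le1+\xi,\quad\sigma_{2r}(W)^2\ge1/\xi,\quad\mathrm{gap}(W)\le\theta\delta/5. \tag{8}$$

*Then every step $\eta\in[\theta,1-\theta]$ preserves (8) and at least doubles $\sigma_{2r}(W)$.*

In Example C, descent forces each step size to be at most a constant times $\sigma_d(U)^2$. Such steps push this singular value toward zero, and their sum is finite.

**Lemma 5 (Stalling region).** *Let $\bar X$ be PSD with range $\mathrm{span}(e_1,\dots,e_{d-1})$. Let $\bar{\mathcal H}$ come from a $\delta$-isometry, and put $\bar E=\bar{\mathcal H}(\bar X-M)$. Suppose that the block of $\bar E$ on the coordinates $d,\dots,n$ is $\gamma\,\mathrm{diag}(1,2,\dots,2)$ with $\gamma>0$, and that*

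$$(\bar E^3)_{dd}\ge16\gamma\|\bar E\|_F^2. \tag{9}$$

*For every $\varrho>0$ there is $\omega\in(0,\varrho)$ with the following property. Take a $\delta$-isometry with $\|\mathcal H-\bar{\mathcal H}\|\le\omega$, and $U_1$ of rank $d$ with $\|X_1-\bar X\|_F\le\omega$. Suppose every unit vector in the range of $U_1$ is within $\omega$ of $\mathrm{span}(e_1,\dots,e_d)$. Then every run from $U_1$ along which $\psi$ does not increase is admissible, and $X_t$ converges while staying within $\varrho$ of $\bar X$.*

## 6 Conclusion

An arbitrarily small departure from an isometry can make symmetric AGN diverge or stall, and can rule out a linear rate for all admissible step sizes at once. A linear guarantee under RIP alone must therefore change more than the step size, for instance by adding damping or a second factor, or by reducing the rank. Example A turns the advantage of the larger search space, suggested in [1, Remark 1], into a proved separation.

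**Limitations.** The operators are worst-case constructions with $n^2$ measurements, and we make no claim about Gaussian sensing matrices. For random starts, the bound covering all admissible steps is proved only when $d=n$. The constants in Theorem 3 are not quantified. All results concern the approximated direction (2), rather than the exact solution of the Gauss-Newton subproblem.

## A Appendix

### A.1 Preliminaries

We use two Gaussian estimates.

- Each of the events $\chi_m^2\ge m+2\sqrt{mx}+2x$ and $\chi_m^2\le m-2\sqrt{mx}$ has probability at most $e^{-x}$ [15].
- With probability at least $1-2e^{-x^2/2}$, all singular values of a standard Gaussian $m\times l$ matrix, $m\ge l$, lie within $\sqrt l+x$ of $\sqrt m$ [16].

For two subspaces of equal dimension, $\|P_1-P_2\|$ is the largest distance from a unit vector of the first to the second. Hence, for invertible $R\in\mathbb R^{2r\times 2r}$ and $O$ of full row rank,

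$$\mathrm{gap}(RO)\le\mathrm{cond}(O)\,\mathrm{gap}(R), \tag{10}$$

with equality if $O$ has orthonormal rows.

In Example B put

$$\mathcal N(Z)=\tfrac\delta2(\Theta Z+Z\Theta),\qquad Y=\begin{bmatrix}(1+\delta)I_r&I_r\\ I_r&(1-\delta)I_r\end{bmatrix}.$$

Then (2) reads

$$J_+=(1-\eta)J,\qquad W_+=(1-\eta)W+\eta\big(Y-\mathcal N(WW^\top)\big)W(W^\top W+\Gamma)^{-1}. \tag{11}$$

The eigenvalues of $Y$ are $1\pm\sqrt{1+\delta^2}$. The vectors $(1+\delta,1)$ and $(1,1-\delta)$ have determinant $-\delta^2$ and length at least one. Therefore

$$\|Y\|\le3,\qquad\sigma_{\min}(Y)\ge\delta^2/3,\qquad\mathrm{gap}(Y)\le\delta^2. \tag{12}$$

### A.2 Proofs of the lemmas

#### A.2.1 Proof of Lemma 1

Since $Me_1=M\beta=0$ and $\beta\perp e_1$,

$$Ee_1=(1-\delta)Uu-\delta\|u\|^2e_1,\qquad E\beta=Uw-\delta\langle u,w\rangle e_1.$$

Put $\zeta=U^{-1}e_1$, so that $\langle\zeta,u\rangle=1$ and $\langle\zeta,w\rangle=0$. From $U_+^\top=U^\top-\eta U^{-1}E$ we obtain

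$$u_+=yu+z\|u\|^2\zeta,\qquad w_+=(y-z)w+z\langle u,w\rangle\zeta.$$

Choose orthonormal coordinates on a three-dimensional space containing $u,w,\zeta$ so that, for some real $f$,

$$u=\|u\|(1,0,0),\qquad w=\frac{\langle u,w\rangle}{\|u\|}(1,s,0),\qquad\zeta=\frac1{\|u\|}(1,-1/s,f).$$

After removing the same scalar factors as in $u$ and $w$, the vectors $u_+$ and $w_+$ are

$$(y+z,\ -z/s,\ zf)\qquad\text{and}\qquad(y,\ (y-z)s-z/s,\ zf).$$

With $\varphi=z^2f^2$, this gives the formula for $\rho$.

The inner product of these two vectors is $y^2+k+\varphi>0$. Their three $2\times2$ minors are $s(y^2-k)$, $z^2f$ and $-zf(y-z)s$. Hence

$$s_+^2(y^2+k+\varphi)^2=s^2(y^2-k)^2+\varphi\big(z^2+(y-z)^2s^2\big).$$

Because $s^2k=z^2(1+s^2)$, we have $z^2+(y-z)^2s^2\le2s^2(y^2+k)$. The identity

$$(y^2+k+\varphi)^2-(y^2-k)^2-2\varphi(y^2+k)=4y^2k+\varphi^2$$

now gives (5). ∎

#### A.2.2 Proof of Lemma 2

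We claim that every step satisfies

$$\log\rho_t\ge-\frac3\delta\sqrt{s_t^2-s_{t+1}^2}. \tag{13}$$

This is clear when $\rho_t\ge1$, so suppose $\rho_t<1$. Then $y+z=1-(1-2\delta)\eta_t<1$, which forces $\eta_t>0$. Also $z<s_t\le s_0$, so under either hypothesis $\eta_t\le1/2$. It follows that $y\ge1/2$ and

$$y^2+k+\varphi=\rho_t-2yz<1.$$

By (5), $s_t^2-s_{t+1}^2\ge4y^2ks_t^2\ge\delta^2\eta_t^2$. On the other hand, $\rho_t\ge(1-\eta_t)^2\ge e^{-3\eta_t}$. This proves (13).

By Cauchy–Schwarz, $\sum_{t<T}\sqrt{s_t^2-s_{t+1}^2}\le s_0\sqrt T$. Summing (13) and using (4) completes the proof. ∎

#### A.2.3 Proof of Lemma 3

Write $B=R^{-1}\Theta R=K+\Omega$ with $\Omega$ skew. From $B^\top R^\top=R^\top\Theta$ we get $B^\top P_1=P_1$ and $B^\top P_2=-P_2$. From $BR^{-1}=R^{-1}\Theta$ we get $B(I-P_2)=I-P_2$ and $B(I-P_1)=-(I-P_1)$. Together these give $(B+B^\top)(P_1-P_2)=2I$. Thus $K^{-1}=P_1-P_2$, which proves the first assertion.

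The symmetric and skew parts of $B^2=I$ are

$$K^2+\Omega^2=I,\qquad K\Omega+\Omega K=0.$$

Put $\bar S=(1-\eta)I+\eta\delta K$. Both $S$ and $\bar S$ are invertible, and $\Omega S=\bar S\Omega$. The matrix associated with $RS$ is $S^{-1}BS=K+S^{-1}\Omega S$. Its skew part is

$$\Omega'=\tfrac12(S^{-1}\bar S+S\bar S^{-1})\Omega=-q(K)\Omega.$$

Since $q$ is even, $q(K)$ commutes with $\Omega$. Hence $K(RS)^2=I-\Omega'^2=I+q(K)^2(K^2-I)$. ∎

#### A.2.4 Proof of Lemma 4

The conditions on $\Gamma$ persist by (11). Write $W=RO$ with $R=(WW^\top)^{1/2}$ and $OO^\top=I$. Then

$$W(W^\top W+\Gamma)^{-1}=(I+W\Gamma^{-1}W^\top)^{-1}W\Gamma^{-1}=R^{-1}(R^{-2}+O\Gamma^{-1}O^\top)^{-1}O\Gamma^{-1}.$$

Let $\lambda=\|\Gamma\|\le1$. By (8),

$$I\preceq\lambda\Gamma^{-1}\preceq(1+\xi)I,\qquad I\preceq\lambda(R^{-2}+O\Gamma^{-1}O^\top)\preceq(1+2\xi)I.$$

So $W(W^\top W+\Gamma)^{-1}=R^{-1}(O+\Delta)$ with $\|\Delta\|\le3\xi$.

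Let $K$ and $S$ be as in Lemma 3, and put $\mu_*=5/(\theta\delta)$. Then $\sigma_{\min}(K)\ge\mu_*$, so $\eta\delta\sigma_{\min}(K)\ge5$. This gives $\sigma_{\min}(S)\ge4$ and $\|\eta\delta S^{-1}K\|\le5/4$.

Since $R^{-1}\mathcal N(R^2)R^{-1}=\delta K$, equation (11) becomes $W_+=RS\tilde O$, where

$$\tilde O=O-\eta\delta S^{-1}K\Delta+\eta S^{-1}R^{-1}YR^{-1}(O+\Delta).$$

By (8) and (12), $\|R^{-1}YR^{-1}\|\le3\xi$. Hence $\|\tilde O-O\|\le6\xi$, and

$$\sigma_{2r}(W_+)\ge4(1-6\xi)\sigma_{2r}(W)\ge2\sigma_{2r}(W).$$

It remains to bound the gap. Let $\mu\ge\mu_*$ be a singular value of $K$.

- If $\mu>2\mu_*$, then $1+q(\mu)^2(\mu^2-1)\ge\mu^2\ge4\mu_*^2$.
- If $\mu\le2\mu_*$, then $\eta\delta\mu\le10/\theta$ and $q(\mu)\ge1+\theta^4/50$. Since $\mu^2\ge2$, this gives $1+q(\mu)^2(\mu^2-1)\ge\mu_*^2(1+\theta^4/50)$.

By Lemma 3, $\mathrm{gap}(RS)\le\mu_*^{-1}(1+\theta^4/50)^{-1/2}$. Finally $\mathrm{cond}(\tilde O)\le(1-12\xi)^{-1}$, so (10) and the choice of $\xi$ give $\mathrm{gap}(W_+)\le\mu_*^{-1}$. ∎

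#### A.2.5 Proof of Lemma 5

Define the cone $\mathcal C=\{w:\|w_{>d}\|\le\xi|w_d|\}$. We first choose $\xi\in(0,1)$ small, and then a radius $\varrho_1\le\varrho$ small depending on $\xi$. Below, constants in $O(\cdot)$ depend only on $\bar X,\bar{\mathcal H},M$, and $o(1)$ tends uniformly to zero with $\varrho_1$.

Consider $U$ of rank $d$, with $X$ and $\mathcal H$ within $\varrho_1$ of $\bar X$ and $\bar{\mathcal H}$. The iteration commutes with right multiplication by orthogonal matrices. So we may write $U=[V,w]$ with $V^\top w=0$ and $\lambda:=\|w\|^2=\sigma_d(U)^2=o(1)$.

The singular values of $V$ are bounded above and away from zero. The projector $Q=I-VV^\dagger$ is within $o(1)$ of the projector onto the coordinates $d,\dots,n$. Assume $w\in\mathcal C$. Then $w/\|w\|=\pm e_d+O(\xi)+o(1)$, and in particular $\|w\|\le2|w_d|$.

*Step 1: descent bounds the step.* With $P=UU^\dagger$,

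$$X_+-X=-\eta(EP+PE)+\eta^2EX^\dagger E. \tag{14}$$

The loss is convex in $X$ with gradient $E$, so

$$\psi(U_+)-\psi(U)\ge-2\eta\|EP\|_F^2+\eta^2\,\mathrm{tr}(E^3X^\dagger).$$

For small $\xi$ and $\varrho_1$ we have $\|EP\|_F^2\le2\|\bar E\|_F^2$ and

$$\mathrm{tr}(E^3X^\dagger)=\frac{w^\top E^3w}{\lambda^2}+O(1)\ge\frac{(\bar E^3)_{dd}}{2\lambda}.$$

If $\psi$ does not increase, (9) therefore forces

$$0\le\tau:=\eta/\lambda\le1/(2\gamma).$$

By (14), $\|X_+-X\|_F=O(\eta)$.

*Step 2: the new smallest singular direction.* We have $U_+=[V',w']$ with $V'=V+O(\tau\lambda)$ and $w'=w-\tau Ew$. Thus $V'^\top w'=O(\tau\|w\|)$.

The least eigenvalue $\lambda'$ of $U_+^\top U_+$ is at most $\|w'\|^2=O(\lambda)$. Its eigenvector is proportional to $(-v,1)$, where $(V'^\top V'-\lambda'I)v=V'^\top w'$. Hence

$$\|v\|=O(\tau\|w\|),\qquad v=V'^\dagger w'+O(\tau\lambda\|w\|).$$

The vector that plays the role of $w$ at the next iterate is therefore

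$$w_+=\frac{w'-V'v}{\sqrt{1+\|v\|^2}}=w-\tau QEQw+O(\tau\lambda\|w\|).$$

Here we used $I-V'V'^\dagger=Q+O(\tau\lambda)$ and $Qw=w$.

By the hypothesis on $\bar E$, the components $(w_+)_d$ and $(w_+)_{>d}$ equal $(1-\tau\gamma)w_d$ and $(1-2\tau\gamma)w_{>d}$, up to errors of size $o(1)\tau\|w\|$. Take $\varrho_1$ so small that these errors are at most $\tau\gamma\xi|w_d|/4$. Then

$$\big(1-\tfrac54\tau\gamma\big)|w_d|\le|(w_+)_d|\le\big(1-\tfrac34\tau\gamma\big)|w_d|,\qquad\|(w_+)_{>d}\|\le\big(1-\tfrac74\tau\gamma\big)\xi|w_d|.$$

So $w_+$ is a nonzero element of $\mathcal C$, the factor $U_+$ has rank $d$, and

$$w_d^2-(w_+)_d^2\ge\tfrac34\tau\gamma w_d^2\ge\gamma\eta/8. \tag{15}$$

*Step 3: summation.* For small $\omega$, the vector $w$ of $U_1$ lies in $\mathcal C$ and satisfies $\|w\|^2\le\omega$. While the iterates remain in the ball of radius $\varrho_1$, inequality (15) gives $\sum_t\eta_t\le8\omega/\gamma$. Step 1 then gives $\sum_t\|X_{t+1}-X_t\|_F=O(\omega)$. For $\omega$ small enough, induction shows that the iterates never leave the ball, and $X_t$ converges. ∎

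### A.3 Proofs of the theorems

#### A.3.1 Proof of Theorem 1

*Part (i).* First take for $U_0$ an orthogonal matrix of eigenvectors of $M$, with first column $e_1$. The iteration only rescales its columns. The first is multiplied by $1-(1-2\delta)\eta>0$. The length $\ell$ of any other column becomes $(1-\eta)\ell+\eta\mu/\ell>0$, where $\mu\ge0$ is the corresponding eigenvalue of $M$.

All iterates from this start are invertible. By induction, each $\det U_t$ is a nonzero rational function of $U_0$. So for almost every $U_0$ all iterates are invertible, and $\langle u_0,w_0\rangle\ne0$ for a fixed nonzero $\beta$.

Now $y,z>0$ are constant. By Cauchy–Schwarz,

$$(y^2+k+\varphi)^2\le(4y^2k+\varphi^2)\Big(1+\frac{(y^2+k)^2}{4y^2k}\Big).$$

Together with (5) this gives

$$s_{t+1}^{-2}\ge s_t^{-2}+\frac{4y^2k_t\,s_t^{-2}}{(y^2+k_t)^2},\qquad k_t=z^2(1+s_t^{-2}).$$

The increment is a positive continuous function of $s_t^{-2}\in[s_0^{-2},\infty)$, with limit $4y^2/z^2$ at infinity. It is therefore bounded below by a positive constant. Hence $\rho_t\ge z^2s_t^{-2}\ge c(t+1)$ for some $c>0$. Multiplying these bounds and using (4) proves (i).

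*Part (ii).* The space $\mathcal B=\{\beta\perp e_1:M\beta=0\}$ has dimension $n-r-1$, and $U_0^\top\mathcal B$ is independent of $u_0$. Choose $\beta\in\mathcal B$ so that $w_0$ is the orthogonal projection of $u_0$ onto $U_0^\top\mathcal B$. Then $s_0^2$ is distributed as $\chi^2_{r+1}/\chi^2_{n-r-1}$.

The hypothesis gives $n-r-1\ge\max(n/2,16x)$. By Section A.1, with probability at least $1-2e^{-x}$ the numerator is at most $2(r+1)+3x\le4(r+x)$ and the denominator is at least $n/4$. On this event,

$$s_0\le4\sqrt{(r+x)/n}\le\delta/2.$$

The event depends only on $U_0$, so Lemma 2 gives (7) for all admissible sequences at once.

*Part (iii).* Let $P$ project onto the range of $M$, and put $L=I-2\delta e_1e_1^\top$. Then $E=\frac12(LX+XL)-M$, and one step is

$$X_+=\Phi(X):=X-2\eta E+\eta^2EX^{-1}E.$$

For $0\le\eta\le1/2$ put $S=I-\eta(L-P)$ and $\Lambda=I-\eta P$. The matrix $S$ is invertible, commutes with $L$, and satisfies $SM=M$. Hence $\Phi(SXS)=S\Phi(X)S$.

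Define $Z_t$ by $X_t=S^t(M+Z_t)S^t$. Expanding in $\eta$ gives

$$Z_{t+1}=S^{-1}\Phi(M+Z_t)S^{-1}-M=\Lambda Z_t\Lambda+\eta^2\mathcal R(Z_t,\eta), \tag{16}$$

where $\mathcal R$ is smooth on $\mathcal D\times[0,1/2]$ and $\mathcal D=\{Z=Z^\top:M+Z\succ0\}$.

If $PZ=0$, the step preserves the decomposition into the range and kernel of $M$ and leaves the first block fixed. So $P\mathcal R(Z,\eta)=0$. Any $Z\in\mathcal D$ is within $2\|PZ\|_F$ of $(I-P)Z(I-P)$, which also lies in $\mathcal D$. Thus on each compact subset of $\mathcal D$ there is $C_1$ with

$$\|\mathcal R(Z,\eta)\|_F\le C_1,\qquad\|P\mathcal R(Z,\eta)\|_F\le C_1\|PZ\|_F. \tag{17}$$

For $\lambda\in[0,1]$ put $\Lambda_\lambda=I-P+\lambda P$. Then

$$M+\Lambda_\lambda Z_0\Lambda_\lambda=\Lambda_\lambda X_0\Lambda_\lambda+(1-\lambda^2)M\succ0.$$

So the curve $\{\Lambda_\lambda Z_0\Lambda_\lambda:0\le\lambda\le1\}$ has a closed $\varrho$-neighborhood inside $\mathcal D$. Use (17) on this neighborhood, and choose $c_1\le1/2$ with $C_1c_1^2\le\varrho$ and $C_1c_1\le1/2$.

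Let $\eta=c_1/\sqrt T$. Since $\|\Lambda\|\le1$, induction on (16) gives

$$\|Z_t-\Lambda^tZ_0\Lambda^t\|_F\le C_1t\eta^2\le\varrho\qquad(t\le T).$$

So $Z_t$ stays in the neighborhood, and the steps are admissible. By (16) and (17), $\|PZ_{t+1}\|_F\le(1-\eta/2)\|PZ_t\|_F$.

Finally, $\|S\|\le1$ and $\|S(I-P)\|\le1-(1-2\delta)\eta$. Therefore

$$\|X_T-M\|_F=\|S^TZ_TS^T\|_F\le2\|PZ_T\|_F+\big(1-(1-2\delta)\eta\big)^{2T}\|Z_T\|_F\le Ce^{-c_2\sqrt T},$$

where $S^T$ is the $T$-th power of $S$. ∎

#### A.3.2 Proof of Theorem 2

Fix $\xi$ as in Lemma 4. Constants $C$, and those implicit in $\asymp$, depend only on $\theta$ and $p$. Put $G=U_0^\top U_0$. If $c$ is small, the following hold together with probability at least $1-p$:

- all $2r$ singular values of $W_0$ are $\asymp\alpha\sqrt d$;
- $\Gamma_0$ is invertible and $\mathrm{cond}(\Gamma_0)\le1+\xi$;
- all eigenvalues of $G$ are $\asymp\alpha^2n$.

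The last two follow from Section A.1, since $3\le 3r\le d\le cn$. The first follows from the same estimate when $d$ exceeds a constant depending on $p$, because $2r\le2d/3$. For the finitely many remaining pairs $(r,d)$, it follows because $W_0$ almost surely has full row rank.

By (11), $W_1=\eta_0Y\tilde W$, where

$$\tilde W=W_0G^{-1}+Y^{-1}\Big[(\eta_0^{-1}-1)W_0-\mathcal N(W_0W_0^\top)W_0G^{-1}\Big].$$

All singular values of the first term are $\asymp\sqrt d/(\alpha n)$. Since $\|\mathcal N(W_0W_0^\top)\|\le\|G\|$, the second term has norm at most $C\alpha\sqrt d/\delta^2$ by (12). The ratio of the second to the first is at most $C\alpha^2n/\delta^2\le Cc^2$. So for small $c$, all singular values of $\tilde W$ are $\asymp\sqrt d/(\alpha n)$.

By (10) and (12),

$$\mathrm{gap}(W_1)\le C\delta^2\le Cc\,\delta,\qquad\sigma_{2r}(W_1)\ge\frac{\delta^2\sqrt d}{C\alpha n}\ge\frac1{Cc}.$$

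Also $\|\Gamma_1\|\le C\alpha^2n\le Cc^2$. For small $c$, the iterate $U_1$ therefore satisfies (8), whatever $\eta_0\in[\theta,1-\theta]$ is used.

Lemma 4 now gives $\sigma_{2r}(W_t)\ge2^t$ for $t\ge1$. Every $J_t$ has rank $d$, so the sequence is admissible. Since $M$ has rank $r<2r$,

$$\|X_t-M\|_F\ge\sigma_{2r}(X_t)\ge\sigma_{2r}(W_t)^2\ge4^t.\qquad∎$$

#### A.3.3 Proof of Theorem 3

After a rotation and a rescaling we may normalize $M$ as in Example C. We choose $a$, $g$, $\nu$ and $\alpha_0$ in this order. The adjoint of (3) is

$$\mathcal A^*(R)=R+a\langle F-M,R\rangle\Pi+\nu\langle M,R\rangle e_de_d^\top.$$

Both maps preserve symmetric matrices. Moreover $\mathcal A(M)=M$, and

$$Y:=\mathcal H(M)=M-a\Pi+\nu e_de_d^\top.$$

*Step 1: the first line search.* Write $U_0=\alpha\Xi$. Fix a compact set $\mathcal K$ of matrices $\Xi$ with invertible top $d\times d$ block, of standard Gaussian measure at least $1-p$. With $\eta_0=\alpha v$,

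$$U_1=\alpha\Xi+v\big(Y-\alpha^2\mathcal H(\Xi\Xi^\top)\big)\Xi^{\dagger\top}.$$

Put $Q=Y\Xi^{\dagger\top}\Xi^\dagger Y$. As $a,\nu\to0$, the number $\langle Y,Q\rangle$ tends to $\mathrm{tr}(M^3\Xi^{\dagger\top}\Xi^\dagger)>0$, uniformly on $\mathcal K$. Fix $a>0$ so small that, for all $g\in[0,1]$ and $\nu\in[0,a]$, the operator is a $\delta$-isometry and $\langle Y,Q\rangle>0$ on $\mathcal K$.

The loss $\psi(U_1)$ is a quartic in $v$ whose coefficients are continuous in all parameters. At $\alpha=0$ it equals $\frac12\|\mathcal A(v^2Q-M)\|_F^2$. This has positive leading coefficient and is minimized exactly at $\pm v_*$, where

$$v_*^2=\langle Y,Q\rangle/\|\mathcal A(Q)\|_F^2.$$

Hence, as $\alpha\to0$, every exact line search outcome $U_1$ approaches $\{\pm v_*Y\Xi^{\dagger\top}\}$, uniformly on $\mathcal K$.

*Step 2: the stalling point.* Set $\nu=0$ for this step, and let $\bar{\mathcal H}$ be the resulting operator. The matrix $\bar X=v_*^2Q$ is PSD with range $\mathrm{span}(e_1,\dots,e_{d-1})$. Put $j=d-1$, $\pi=\langle\Pi,\bar X\rangle>0$, and

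$$R=\mathcal A(\bar X-M)=\bar X-M+a\pi(F-M),\qquad\bar E=R+a\langle F-M,R\rangle\Pi.$$

Optimality of $v_*$ gives $\langle\mathcal A(\bar X),R\rangle=0$, so $\langle M,R\rangle=-\|R\|_F^2$. Also $\langle F,R\rangle=a\pi\|F\|_F^2$. Hence $\langle F-M,R\rangle\ge0$, and

$$\bar E_{jj}\ge\bar X_{jj}>0.$$

The block of $\bar E$ on the coordinates $d,\dots,n$ is $\gamma\,\mathrm{diag}(1,2,\dots,2)$ with $\gamma=a\pi g$. Since $\bar Ee_d=a\pi(e_j+ge_d)$,

$$(\bar E^3)_{dd}=a^2\pi^2\big(\bar E_{jj}+2a\pi g+a\pi g^3\big)\ge a^2\pi^2\bar X_{jj}.$$

On the compact set of pairs $(\Xi,g)\in\mathcal K\times[0,1]$, the numbers $\pi$ and $\bar X_{jj}$ are bounded away from zero, and $\|\bar E\|_F$ is bounded. So we can fix $g>0$ such that (9) holds for every $\Xi\in\mathcal K$.

*Step 3: entering the region.* At each $\bar X$ the loss is positive, because $\bar X_{jj}>0=M_{jj}$. The squared gradient norm $4\,\mathrm{tr}(\bar E\bar X\bar E)$ is also positive, because $e_j$ lies in the range of $\bar X$ and $\bar Ee_j\ne0$.

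For each $\bar X$, choose $\varrho$ so small that two things hold for all $(X,\mathcal H)$ within $\varrho$ of $(\bar X,\bar{\mathcal H})$. The ratio of any two loss values is at least $1-p$, and the gradient norm is bounded away from zero. Let $\omega(\bar X)$ be given by Lemma 5.

The points $\bar X$ form a compact set. Cover it by finitely many balls of radii $\omega(\bar X)/2$, and let $\omega_0$ be the smallest of these radii. Fix $\nu\in(0,a]$ so small that $\mathcal H$ and $v_*^2Q$ are within $\omega_0/2$ of their values at $\nu=0$, for all $\Xi\in\mathcal K$.

For this $\nu$, the matrix $Y\Xi^{\dagger\top}$ has rank $d$ and range exactly $\mathrm{span}(e_1,\dots,e_d)$. By Step 1 there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $\Xi\in\mathcal K$, the iterate $U_1$ satisfies the hypotheses of Lemma 5 at one of the chosen centers. That lemma and the choice of $\varrho$ give the theorem. ∎
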